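\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\D}{\mathcal D}

\begin{document}

\title[Consistency of weighted varextropy estimators]{Necessary and sufficient conditions for the consistency of kernel estimators of weighted varextropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine exactly when two kernel estimators of weighted varextropy are consistent. Goodarzi and Zamini gave a strong consistency theorem for the leave-one-out estimator, assuming a bounded density and a finite second moment. For an arbitrary density and regular bandwidths, we obtain necessary and sufficient conditions for weak and for strong consistency, both for this estimator and for the plug-in estimator. For bandwidths of order $n^{-\gamma}$, a finite moment of order $2/(3-2\gamma)$ suffices, and no weaker moment condition does. We also propose a modified estimator that is strongly consistent for every density. The bandwidth may depend on the data throughout. Finally, the results are applied to Pareto lifetimes, to the normal reference bandwidth and to tests for the reciprocal distribution.

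\medskip\noindent
\textbf{Keywords:} Weighted varextropy, Kernel estimation, Strong consistency, Heavy tails.

\noindent
\textbf{MSC2020:} 62G05; 62G20; 60F15; 94A17.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $X,X_1,X_2,\ldots$ are independent non-negative random variables with a common density $f$. The extropy of Lad et al.\ \cite{Lad} is
\[
J(X)=-\frac12\int_0^\infty f^2(x)\,dx,
\]
the mean of $-\frac12f(X)$. The variance of the same variable is the varextropy of Vaselabadi et al.\ \cite{Vas}. Its weighted version, due to Chaudhary and Gupta \cite{CG}, is
\begin{equation}\label{def}
VJ^w(X)=\frac14\Var[Xf(X)]
=\frac14\left[\int_0^\infty x^2f^3(x)\,dx-\Big(\int_0^\infty xf^2(x)\,dx\Big)^2\right].
\end{equation}
We abbreviate it to $V$, and put $V=\infty$ when $\int x^2f^3=\infty$.

Zhang and Lu \cite{ZL} estimated $V$ by inserting a kernel density estimator into \eqref{def}. Following an idea of Joe \cite{Joe}, Goodarzi and Zamini \cite{GZ} proposed a leave-one-out resubstitution estimator. Their Theorem 6 states that it converges to $V$ almost surely (a.s.) if $f$ is bounded and $E(X^2)<\infty$. We know of no stronger result for this estimator.

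We replace this sufficient condition by a necessary and sufficient one (Theorem \ref{main}). For instance, suppose that $V<\infty$, that the kernel is positive at zero, and that the bandwidth has the usual order $n^{-1/5}$. Then the plug-in estimator is strongly consistent if and only if $E(X^{10/13})<\infty$, and the leave-one-out estimator is strongly consistent if and only if
\[
E\min\big(X_1^{20/13},\,|X_1-X_2|^{-10}\big)<\infty .
\]
The first estimator is spoiled by single large observations, and the second by large observations that come in close pairs. Close triples do no harm, because $V$ itself controls their frequency. This leads to a third estimator, which is strongly consistent with no condition on $f$. For the bandwidth sequences not covered by Theorem \ref{main}, Theorem \ref{wide} and Corollary \ref{second} give sufficient conditions that contain Theorem 6 of \cite{GZ} and do not require $f$ to be bounded.

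Exact tail conditions are known in some neighbouring problems. The closest work is that of Gin\'e et al.\ \cite{GKZ}, on the weighted supremum norm of a centred kernel estimator of a bounded, regular density. They found a dichotomy between a.s.\ convergence and a.s.\ unboundedness, governed by single extreme observations; see \cite{DE} for general bandwidths. Devroye and Gy\"orfi \cite{DG} characterized the $L_1$ consistency of the nearest neighbour entropy estimator by a logarithmic moment. Lata{\l}a and Zinn \cite{LZ} characterized the strong law for $U$-statistics whose kernel does not depend on $n$. K\"allberg et al.\ \cite{KLS} estimated unweighted integrals of powers of densities by counting close tuples of observations. These results do not cover the estimators studied here. Our proofs use the standard devices of dyadic blocking, Poissonization and the second moment method.

We close this section with a theorem of Devroye \cite{Dev} and a definition, both needed later.

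\begin{theorem}\label{dev}
Let $g_n$ be the kernel estimator of an arbitrary density $f$, with any probability density as kernel and with non-random bandwidths $a_n$ such that $a_n\to0$ and $na_n\to\infty$. For every $\eta>0$ there is $s>0$ such that $P(\int|g_n-f|\ge\eta)\le e^{-sn}$ for all large $n$.
\end{theorem}

\begin{definition}
A non-random positive sequence $(h_n)$ is \emph{regular} if $h_n$ is non-increasing and tends to $0$, and $nh_n$ is non-decreasing and tends to $\infty$.
\end{definition}

We write $\D=\{4,8,16,\ldots\}$, $(N)_r=N(N-1)\cdots(N-r+1)$, and $I(\cdot)$ for an indicator. The letter $C$ denotes a finite non-random constant, which may change from one occurrence to the next.

\section{Weighted varextropy measure}

In this section, we introduce the tail conditions and relate them, and $V$, to the probabilities of short intervals. Fix a regular sequence $(h_n)$ and put
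\[
t_n=n^{3/2}h_n .
\]
Note that $t_n^2/n=(nh_n)^2$ is non-decreasing.

\begin{definition}
Let $\Delta_1=0$ and $\Delta_2=|X_1-X_2|$. For $r=1,2$, define
\begin{gather*}
\zeta_{n,r}=\min\Big(1,\frac{X_1^2}{t_n^2}\Big)I(\Delta_r\le h_n),\qquad
\lambda_{n,r}=n^rE(\zeta_{n,r}),\\
\pi_{n,r}=P(X_1>t_n,\ \Delta_r\le h_n),\qquad
\Sigma_r=\sum_{n=1}^\infty n^{r-1}\pi_{n,r}.
\end{gather*}
\end{definition}

By monotonicity, the integers $n$ for which $X_1>t_n$ and $\Delta_r\le h_n$ form a finite, possibly empty, segment $\{1,\ldots,\tau_r\}$. Hence $\pi_{n,r}=P(\tau_r\ge n)$, and
\begin{equation}\label{tau}
\Sigma_r<\infty\quad\Longleftrightarrow\quad E(\tau_r^r)<\infty .
\end{equation}

\begin{proposition}\label{ptau}
Let $r\in\{1,2\}$ and $\Sigma_r<\infty$. Then $\sum_{n\in\D}n^rE(\zeta_{n,r}^3)<\infty$. Moreover, $\lambda_{n,r}\to0$ if $r=1$, or if $r=2$ and $nh_n^2$ is non-decreasing.
\end{proposition}

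\begin{proof}
Put $\sigma=\tau_r+1$. If $n>\sigma$ and $\Delta_r\le h_n$, then $\Delta_r\le h_\sigma$, and so $X_1\le t_\sigma$. Therefore, for every $n$,
\[
\zeta_{n,r}\le\min(1,t_\sigma^2/t_n^2)\le\min(1,\sigma/n).
\]
Summing two geometric series gives $\sum_{n\in\D}n^r\zeta_{n,r}^3\le4\sigma^r$, and the first claim follows from \eqref{tau}.

In both cases of the second claim $t_n^2/n^r$ is non-decreasing, so $n^r\zeta_{n,r}\le\sigma^r$. Also $n\zeta_{n,1}\le X_1^2/(nh_n)^2\to0$, and a.s.\ $\zeta_{n,2}=0$ for large $n$. The claim follows by dominated convergence.
\end{proof}

For $\ell>0$, consider the \emph{windows} and their probabilities
\[
B_j=B_j(\ell)=[(j-1)\ell,(j+1)\ell),\qquad p_j=P(X\in B_j),\qquad j\ge1 .
\]
Windows whose indices have the same parity are disjoint, so a point lies in at most two windows. Every subset of $[0,\infty)$ of diameter at most $\ell$ is contained in a window. If $j\ge2$ and $x\in B_j$, then $j\ell/2\le x\le2j\ell$.

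When $V<\infty$, the measure $\rho(dx)=(f(x)+16x^2f^3(x))\,dx$ has finite total mass $|\rho|$. H\"older's inequality gives $p_j^3\le4\ell^2\int_{B_j}f^3$. Using this for $j\ge2$, and $p_1^3\le p_1$ for $j=1$, we obtain
\begin{equation}\label{rho}
j^2p_j^3\le\rho(B_j),\qquad \sum_jj^2p_j^3\le2|\rho|,\qquad \sum_jjp_j^2\le2|\rho| .
\end{equation}
The last bound follows from the second, the Cauchy--Schwarz inequality and $\sum_jp_j\le2\le2|\rho|$.

\begin{proposition}\label{pwin}
Let $V<\infty$, $b>0$ and $r\in\{1,2\}$. For each $n$, take $\ell=bh_n$, $w_j=j^2/n^3$ and $\bar w_j=\min(1,w_j)$. Then, with $C$ depending only on $b$:
\begin{enumerate}
\item[(a)] $\sum_{n\in\D}n^3\sum_j\bar w_j^3p_j^3<\infty$;
\item[(b)] $n^r\sum_j\bar w_j^qp_j^r\le n^{-1}+Cn^rE(\zeta_{n,r}^q)$ for $q=1,3$;
\item[(c)] $\lambda_{n,r}\le Cn^r\sum_j\bar w_jp_j^r$;
\item[(d)] if $\Sigma_r=\infty$, then $\sum_{n\in\D}n^r\sum_{j:\,w_j>A}p_j^r=\infty$ for every $A\ge1$.
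\end{enumerate}
\end{proposition}

\begin{proof}
Since $j\ell=bt_n\sqrt{w_j}$, we have
\begin{equation}\label{comp}
b^2w_j/4\le x^2/t_n^2\le4b^2w_j\qquad(j\ge2,\ x\in B_j).
\end{equation}

(a) By \eqref{rho}, $n^3\bar w_j^3p_j^3\le\rho(B_j)\min(w_j,1/w_j)$. Separating $j=1$ and using \eqref{comp},
\[
n^3\sum_j\bar w_j^3p_j^3\le\frac{|\rho|}{n^3}+C\int\min\Big(\frac{x^2}{t_n^2},\frac{t_n^2}{x^2}\Big)\rho(dx).
\]
As $t_{2n}^2\ge2t_n^2$, the sum of the integrand over $n\in\D$ is at most $4$.

(b) The term $j=1$ is at most $n^{r-3}\le n^{-1}$. For $j\ge2$, split $B_j$ into $\lceil2b\rceil$ intervals of length at most $h_n$. The Cauchy--Schwarz inequality gives
\[
p_j^r\le\lceil2b\rceil\,P(X_1\in B_j,\ \Delta_r\le h_n)
\]
for $r=2$, and this is trivial for $r=1$. Now apply \eqref{comp} and sum over $j$.

(c) Let $v\ge0$ be non-decreasing and $L=\lceil1/b\rceil$. Suppose that $X_1\in[(i-1)\ell,i\ell)$, $X_2\in[(j-1)\ell,j\ell)$ and $\Delta_2\le h_n$. Then $|i-j|\le L$ and $X_1\le(1+L)\ell\min(i,j)$. This event has probability at most $p_ip_j\le(p_i^2+p_j^2)/2$. Summing over $i$ and $j$, and writing $C_0=(1+L)b$, we get
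\begin{equation}\label{vb}
E[v(X_1)I(\Delta_r\le h_n)]\le(2L+1)\sum_jv\big(C_0t_n\sqrt{w_j}\big)p_j^r
\end{equation}
for $r=2$. The inequality is immediate for $r=1$. The choice $v(x)=\min(1,x^2/t_n^2)$ proves (c).

(d) Choose an integer $k\ge1$ with $2^k\ge C_0\sqrt A$. Since $t_{4^kn}\ge2^kt_n$ and $h_{4^kn}\le h_n$, inequality \eqref{vb} with $v(x)=I(x>2^kt_n)$ gives
\[
\pi_{4^kn,r}\le(2L+1)\sum_{j:\,w_j>A}p_j^r .
\]
The sequence $\pi_{n,r}$ is non-increasing, so $\Sigma_r=\infty$ implies $\sum_{n\in\D}n^r\pi_{4^kn,r}=\infty$. This proves (d).
\end{proof}

By \eqref{def}, $4V$ is the variance of the law of $Xf(X)$. The estimators will also be variances, and the next elementary fact describes when variances converge.

\begin{proposition}\label{pvar}
Let $\nu_n$ be probability laws on $[0,\infty)$ with finite second moments, converging weakly to $\nu$.
\begin{enumerate}
\item[(a)] If $\Var(\nu_n)$ is bounded along a subsequence, so is $\int y^2\,d\nu_n$. In particular, $\Var(\nu_n)\to\infty$ if $\int y^2\,d\nu=\infty$.
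\item[(b)] If $\int y^2\,d\nu<\infty$, then $\Var(\nu_n)\to\Var(\nu)$ if and only if
\begin{equation}\label{ui}
\lim_{R\to\infty}\limsup_{n\to\infty}\int_{(R,\infty)}y^2\,d\nu_n=0 .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
The medians of $\nu_n$ are bounded by tightness, and a mean differs from a median by at most the standard deviation. With Fatou's lemma, this proves (a).

Condition \eqref{ui} implies convergence of the first two moments. Conversely, suppose that the variances converge to $\Var(\nu)$. By (a) the second moments are bounded, so the means converge to the mean of $\nu$. Hence $\int y^2\,d\nu_n\to\int y^2\,d\nu$. Subtracting the integrals over $[0,R]$, where $R$ is not an atom of $\nu$, gives \eqref{ui}.
\end{proof}

\section{Kernel estimation}

Let $n\ge2$, let $H_n=H_n(X_1,\ldots,X_n)>0$ be a measurable bandwidth, and let
\[
f_n(x)=\frac1{nH_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{H_n}\Big).
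\]
The plug-in estimator of \cite{ZL}, denoted by $\hat VJ^w_n(X)$ in \cite{GZ}, is
\begin{equation}\label{e1}
V_{n,1}=\frac14\left[\int_0^\infty x^2f_n^3(x)\,dx-\Big(\int_0^\infty xf_n^2(x)\,dx\Big)^2\right].
\end{equation}
For $i\le n$, put
\begin{align*}
W_{i,2}&=\frac{X_i}{(n-1)H_n}\sum_{l\le n,\ l\ne i}K\Big(\frac{X_i-X_l}{H_n}\Big),\\
W_{i,3}&=W_{i,2}\,I\big(|X_i-X_l|\le H_n\text{ for at least two indices }l\le n,\ l\ne i\big),
\end{align*}
and define
\begin{equation}\label{e2}
V_{n,r}=\frac14\left[\frac1n\sum_{i=1}^nW_{i,r}^2-\Big(\frac1n\sum_{i=1}^nW_{i,r}\Big)^2\right],\qquad r=2,3 .
\end{equation}
Here $V_{n,2}$ is the leave-one-out estimator $\tilde VJ^w(X)$ of \cite{GZ}, where the bandwidth is written $h_{n-1}$. The estimator $V_{n,3}$ is the one we propose. It gives the value zero to observations with fewer than two neighbours. In each case, $r$ is the least number of nearby observations that can produce a non-zero contribution.

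The following assumptions will be used.
\begin{enumerate}
\item[(1)] $K$ is a probability density that vanishes outside $[-1,1]$ and is Lipschitz on $\mathbb R$ with constant $M$. In particular, $K\le M$.
\item[(2)] $H_n\to0$ and $nH_n\to\infty$ a.s.
\item[(3)] There are a regular sequence $(h_n)$ and a constant $c\ge1$ such that, a.s., $h_n/c\le H_n\le ch_n$ for all large $n$.
\end{enumerate}
Assumption (1) is always in force. Any compact support can be reduced to $[-1,1]$ by rescaling. Assumption (3) implies (2), and it holds for $H_n=h_n$ and for $H_n=h_{n-1}$.

Under (2), there are non-random positive numbers $\epsilon_n\to0$ such that, a.s.,
\begin{equation}\label{env}
1/(n\epsilon_n)\le H_n\le\epsilon_n\quad\text{for all large }n .
\end{equation}
To see this, choose $n_1<n_2<\cdots$ with $P(\sup_{n\ge n_k}(H_n+1/(nH_n))>1/k)\le2^{-k}$, put $\epsilon_n=1/k$ for $n_k\le n<n_{k+1}$ and $\epsilon_n=1$ for $n<n_1$, and apply the Borel--Cantelli lemma.

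Given the data, let $\nu_{n,1}$ be the law of $\max(Z,0)f_n(Z)$, where $Z$ has density $f_n$. For $r=2,3$, let $\nu_{n,r}$ be the empirical law of $W_{1,r},\ldots,W_{n,r}$. Then $4V_{n,r}=\Var(\nu_{n,r})$ for $r=1,2,3$. We write
\[
Q_{n,r}(R)=\int_{(R,\infty)}y^2\,d\nu_{n,r}.
\]

\begin{proposition}\label{pweak}
Under (2), a.s.\ $\int|f_n-f|\to0$ and $\nu_{n,r}$ converges weakly to the law of $Xf(X)$ for $r=1,2,3$.
\end{proposition}

\begin{proof}
We first check the known fact that Theorem \ref{dev} yields a.s.\ $L_1$ convergence with a random bandwidth, for any probability density $K_0$ as kernel. By \eqref{env}, $\lceil nH_n\rceil/n$ eventually lies in the grid $\{k/n:k\in\mathbb N,\ 1/\epsilon_n\le k\le n\epsilon_n+1\}$, which has at most $n$ points for large $n$. Apply Theorem \ref{dev} to the sequence of grid points that maximize $P(\int|g_n-f|\ge\eta)$. A union bound and the Borel--Cantelli lemma show that the largest $L_1$ error over the grid tends to zero a.s. Replacing $\lceil nH_n\rceil/n$ by $H_n$ changes the estimator in $L_1$ by at most $\int|K_0(x)-\theta_nK_0(\theta_nx)|\,dx$ with $\theta_n\to1$, and this tends to zero.

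Thus, a.s., $f_n\to f$ in $L_1$, and for every rational $\delta>0$,
\[
u_{n,\delta}(x):=\frac1{2\delta nH_n}\sum_{i=1}^nI(|x-X_i|\le\delta H_n)\longrightarrow f(x)\quad\text{in }L_1 .
\]
For bounded Lipschitz $\chi$, it follows that $\int\chi(\max(x,0)f_n)f_n\to\int\chi(xf)f$. This is the assertion for $r=1$.

Next, let $g$ be continuous with compact support and modulus of continuity $\omega$, and let $\delta\in(0,1)$ be rational. If $|x-X_i|\le\delta H_n$, then (1) gives $|f_n(X_i)-f_n(x)|\le4M\delta u_{n,2}(x)$. Averaging over such $x$ and over $i$,
\[
\frac1n\sum_{i=1}^n\min(1,|f_n(X_i)-g(X_i)|)
\le\int\min\big(1,|f_n-g|+4M\delta u_{n,2}\big)u_{n,\delta}\,dx+\omega(\delta H_n).
\]
The right side tends to $\int\min(1,|f-g|+4M\delta f)f$. Let $\delta\to0$, and apply the strong law to $\min(1,|f(X_i)-g(X_i)|)$. This gives
\[
\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\min(1,|f_n(X_i)-f(X_i)|)\le2\int\min(1,|f-g|)f\quad\text{a.s.}
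\]
Letting $g\to f$ in $L_1$ along a sequence shows that the left side is zero a.s. For $r=2,3$ we also have
\[
\Big|W_{i,r}-\frac n{n-1}X_if_n(X_i)\Big|\le\frac{2MX_i}{(n-1)H_n}.
\]
The empirical laws of the $X_i$ and of the $f(X_i)$ are a.s.\ tight. Hence, for each $\eta>0$, the proportion of $i\le n$ with $|W_{i,r}-X_if(X_i)|>\eta$ tends to zero a.s. The Glivenko--Cantelli theorem for the variables $X_if(X_i)$ completes the proof.
\end{proof}

By Propositions \ref{pvar} and \ref{pweak}, consistency depends only on the tails $Q_{n,r}(R)$. We now compare these with the numbers of observations in the windows. For $B\subset[0,\infty)$, put
\[
\Gamma_{n,1}(B)=\int_Bx^2f_n^3(x)\,dx,\qquad
\Gamma_{n,2}(B)=\frac1n\sum_{i=1}^nW_{i,2}^2I(X_i\in B).
\]
Thus $\Gamma_{n,r}([0,\infty))$ is the second moment of $\nu_{n,r}$.

\begin{proposition}\label{pcount}
Let $N_j$ be the number of $X_1,\ldots,X_n$ in $B_j(\ell)$, and let $\Lambda\ge1$.
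\begin{enumerate}
\item[(a)] If $2H_n\le\ell\le\Lambda H_n$, then for $r=1,2,3$ and all $R>0$, with $C=C(M,\Lambda)$,
\[
Q_{n,r}(R)\le C\sum_j\frac{j^2N_j^3}{n^3}\,I(N_j\ge r,\ CjN_j>Rn).
\]
\item[(b)] Suppose that $K\ge\kappa>0$ on $[-\delta,\delta]$ and $H_n/\Lambda\le\ell\le\delta H_n/2$. Then for $r=1,2$ and $j\ge2$, with $C=C(\kappa,\Lambda)$,
\[
\frac{j^2}{n^3}(N_j)_r\le C\,\Gamma_{n,r}(B_j).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Assign each $x\ge0$ to the first window $B_j$ that contains $[x-H_n,x+H_n]\cap[0,\infty)$. Then $x\le2j\ell$ and $f_n(x)\le MN_j/(nH_n)$, so $xf_n(x)\le2M\Lambda jN_j/n$. The points assigned to $B_j$ have $f_n$-probability at most $2M\Lambda N_j/n$. This proves the bound for $r=1$. For $r=2,3$, at most $N_j$ observations are assigned to $B_j$. Each of them has $W_{i,r}\le4M\Lambda jN_j/n$, and has $W_{i,r}=0$ unless $N_j\ge r$.

(b) Any two points of $B_j$ are within $\delta H_n$ of each other, and each is at least $j\ell/2$. Hence, for $x\in B_j$ and $X_i\in B_j$,
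\[
f_n(x)\ge\frac{\kappa N_j}{nH_n},\qquad W_{i,2}\ge\frac{\kappa j(N_j-1)}{2\Lambda n}.
\]
It follows that $j^2N_j^3/n^3\le C\Gamma_{n,1}(B_j)$ and $j^2N_j(N_j-1)^2/n^3\le C\Gamma_{n,2}(B_j)$, which imply (b).
\end{proof}

To make the counts independent, let $\Pi_m$, $m\in\D$, be Poisson variables with means $2m$, independent of the data. Chebyshev's inequality gives $P(\Pi_m<m)\le2/m$, so a.s.\ $\Pi_m\ge m$ for all large $m\in\D$. Fix $b>0$, and let $N_j^*$ be the number of $X_1,\ldots,X_{\Pi_m}$ in $B_j(bh_m)$. These are Poisson variables with means $\mu_j=2mp_j$, and they are independent within each parity class of $j$. With $w_j=j^2/m^3$, put
\[
T_{m,r}(R)=\sum_jw_j(N_j^*)^3I(N_j^*\ge r,\ jN_j^*>Rm).
\]

\begin{proposition}\label{ppois}
Let $V<\infty$. There are numbers $d_m(R)$ with $\lim_{R\to\infty}\limsup_{m\to\infty}d_m(R)=0$, and random variables $S_{m,r}$, such that
\[
T_{m,r}(R)\le d_m(R)+S_{m,r}\qquad(R>0,\ r=1,2,3)
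\]
and the following hold as $m\to\infty$ in $\D$.
\begin{enumerate}
\item[(a)] $S_{m,3}\to0$ a.s.
\item[(b)] Let $r\in\{1,2\}$. If $\lambda_{n,r}\to0$, then $S_{m,r}\to0$ in probability. If also $\Sigma_r<\infty$, then $S_{m,r}\to0$ a.s.
\end{enumerate}
\end{proposition}

\begin{proof}
Separate the windows with $N_j^*\le2\mu_j$ from the others. By \eqref{rho}, the stated inequality holds with
\[
d_m(R)=64\sum_j\rho(B_j)I(4jp_j>R),\qquad S_{m,r}=\sum_jY_j,
\]
where $Y_j=w_j(N_j^*)^3I(N_j^*\ge r,\ N_j^*>2\mu_j)$. For $\rho$-almost every $x$, the point $x$ is a Lebesgue point of $f$ and $f(x)>0$. For the windows containing such a point, $p_j/(2bh_m)\to f(x)$ and $jbh_m\to x$. Therefore
\begin{equation}\label{leb}
jp_j\to2xf(x)\quad\text{and}\quad\mu_j\to\infty .
\end{equation}
The reverse Fatou lemma gives $\limsup_md_m(R)\le128\,\rho\{x:8xf(x)\ge R\}$, which tends to zero as $R\to\infty$.

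For a Poisson variable $N$ with mean $\mu$, and $r=1,2,3$, we have
\begin{equation}\label{pm}
E[N^9I(N\ge r,\ N>2\mu)]\le C\mu^re^{-\mu/6}.
\end{equation}
Indeed, for $\mu\le1$ the left side is at most $\mu^r\sum_kk^9/k!$. For $\mu>1$, use $N^9I(N>2\mu)\le Ce^{N/10}e^{(N-2\mu)/2}$. The mean of this bound is $C\exp\{-(2-e^{3/5})\mu\}\le Ce^{-\mu/6}$.

Put $Z_j=\min(1,Y_j)$ and $\alpha_{m,q}=\sum_jE(Z_j^q)$. Since $Z_j\le\bar w_jY_j/w_j$, inequality \eqref{pm} gives
\begin{equation}\label{al}
\alpha_{m,q}\le Cm^r\sum_j\bar w_j^qp_j^re^{-\mu_j/6},\qquad q=1,3 .
\end{equation}
Note that $S_{m,r}=\sum_jZ_j$ whenever $\sum_jZ_j<1$. So $\alpha_{m,1}\to0$ implies $S_{m,r}\to0$ in probability. Let $\sum'$ denote a sum over one parity class. By independence, the bound $0\le Z_j\le1$ and the Cauchy--Schwarz inequality,
\[
E\Big({\sum}'(Z_j-EZ_j)\Big)^4\le16\alpha_{m,3}+3\alpha_{m,2}^2\le(16+3\alpha_{m,1})\alpha_{m,3}.
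\]
By the Borel--Cantelli lemma, $S_{m,r}\to0$ a.s.\ provided that
\begin{equation}\label{two}
\alpha_{m,1}\to0\quad\text{and}\quad\sum_{m\in\D}\alpha_{m,3}<\infty .
\end{equation}

For $r=3$, \eqref{al} and \eqref{rho} give $\alpha_{m,1}\le C\sum_j\rho(B_j)e^{-\mu_j/6}$. This tends to zero by \eqref{leb} and dominated convergence. The second part of \eqref{two} follows from Proposition \ref{pwin}(a).

For $r=1,2$, \eqref{al} and Proposition \ref{pwin}(b) give
\[
\alpha_{m,1}\le C(m^{-1}+\lambda_{m,r}),\qquad
\alpha_{m,3}\le C\big(m^{-1}+m^rE(\zeta_{m,r}^3)\big).
\]
Together with Proposition \ref{ptau}, this proves (b).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume (1) and (3), and let $f$ be any density on $[0,\infty)$.
\begin{enumerate}
\item[(a)] $V_{n,3}\to V$ a.s. If $V=\infty$, then also $V_{n,1}\to\infty$ and $V_{n,2}\to\infty$ a.s.
\end{enumerate}
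Suppose now that $V<\infty$, $K(0)>0$ and $r\in\{1,2\}$.
\begin{enumerate}
\item[(b)] $V_{n,r}\to V$ in probability if and only if $\lambda_{n,r}\to0$.
\item[(c)] $V_{n,r}\to V$ a.s.\ if and only if $\lambda_{n,r}\to0$ and $\Sigma_r<\infty$. If $\Sigma_r=\infty$, then $\limsup_nV_{n,r}=\infty$ a.s.
\item[(d)] If $r=1$, or if $r=2$ and $nh_n^2$ is non-decreasing, then $V_{n,r}\to V$ a.s.\ if and only if $\Sigma_r<\infty$.
\end{enumerate}
The sufficiency statements do not require $K(0)>0$.
\end{theorem}

\begin{proof}
The case $V=\infty$ follows from Propositions \ref{pweak} and \ref{pvar}(a). Part (d) follows from (c) and Proposition \ref{ptau}. From now on, let $V<\infty$.

\medskip\noindent\emph{Sufficiency.}
Given $n\ge3$, let $m\in\D$ satisfy $m/2<n\le m$. Regularity gives $h_m\le h_n\le2h_m$. Take $b=4c$ and $\ell=bh_m$. Almost surely, for all large $n$, we have $2H_n\le\ell\le4c^2H_n$ and $N_j\le N_j^*$ for all $j$. Propositions \ref{pcount}(a) and \ref{ppois} then give
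\[
Q_{n,r}(R)\le C\,T_{m,r}(R/C)\le C\,d_m(R/C)+C\,S_{m,r}\qquad\text{for all }R>0 .
\]
By Propositions \ref{pweak} and \ref{pvar}(b), $V_{n,r}\to V$ a.s.\ along any sequence of $n$ along which $S_{m,r}\to0$ a.s. Proposition \ref{ppois} now proves (a) and the sufficiency in (c). If only $\lambda_{n,r}\to0$ is assumed, every subsequence has a further subsequence along which $S_{m,r}\to0$ a.s. This proves the sufficiency in (b).

\medskip\noindent\emph{A variance bound.}
For the converse statements, choose $\kappa,\delta>0$ with $K\ge\kappa$ on $[-\delta,\delta]$. Take $b=\delta/(2c)$, $\ell=bh_n$ and $w_j=j^2/n^3$. Almost surely, Proposition \ref{pcount}(b) applies with $\Lambda=c/b$ for all large $n$.

Let $N_j'$ be the window counts of $s$ of the observations, and let $G=\sum_jv_j(N_j')_r$ with constants $0\le v_j\le1$. We claim that
\begin{equation}\label{var}
\Var(G)\le4E(G)+8s^3\sum_jv_j^2p_j^3 .
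\end{equation}
For disjoint windows, $E[(N_i')_r(N_j')_r]=(s)_{2r}p_i^rp_j^r$. Also $E[(N'_j)_k]=(s)_kp_j^k$, $(s)_{2r}\le(s)_r^2$, and
\[
N^2=(N)_2+N,\qquad (N)_2^2=(N)_4+4(N)_3+2(N)_2 .
\]
Hence the part $G'$ of $G$ coming from one parity class satisfies $\Var(G')\le2E(G')+4s^3\sum'v_j^2p_j^3$. The variance of a sum of two variables is at most twice the sum of their variances, so \eqref{var} follows.

\medskip\noindent\emph{Necessity in (b).}
Suppose that $V_{n,r}\to V$ in probability. Put $k_n=\sqrt{n/h_n}$, so that $k_n\ell\to\infty$ and $k_n/n\to0$. Let
\[
G_n=\sum_{j>k_n}\bar w_j(N_j)_r,\qquad U_n=[(k_n-1)\ell,\infty).
\]
Let $\eta_n$ be the $f_n$-probability of $U_n$ if $r=1$, and its empirical probability if $r=2$. In both cases $\eta_n\to0$ a.s. By Proposition \ref{pcount}(b), a.s.\ for large $n$ and all $R$,
\[
G_n\le C\,\Gamma_{n,r}(U_n)\le C\big(R^2\eta_n+Q_{n,r}(R)\big).
\]
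Every subsequence has a further subsequence along which $V_{n,r}\to V$ a.s. Along it, \eqref{ui} holds a.s.\ by Propositions \ref{pweak} and \ref{pvar}(b), and hence $G_n\to0$ a.s. Thus $G_n\to0$ in probability.

Since $\bar w_j^2\le w_j$, \eqref{var} and \eqref{rho} give $\Var(G_n)\le4E(G_n)+16|\rho|$. By the Paley--Zygmund inequality,
\[
P\Big(G_n\ge\frac12E(G_n)\Big)\ge\frac14\cdot\frac{(EG_n)^2}{(EG_n)^2+4EG_n+16|\rho|}.
\]
Therefore $E(G_n)=(n)_r\sum_{j>k_n}\bar w_jp_j^r\to0$. For the remaining windows, \eqref{rho} gives
\[
n\sum_{j\le k_n}w_jp_j\le\frac{2k_n^2}{n^2}\to0,\qquad
n^2\sum_{j\le k_n}w_jp_j^2\le\frac{k_n}n\sum_jjp_j^2\to0 .
\]
Proposition \ref{pwin}(c) now shows that $\lambda_{n,r}\to0$.

\medskip\noindent\emph{Necessity in (c).}
In view of (b), it is enough to prove the last assertion of (c). Let $\Sigma_r=\infty$, and fix an integer $A\ge1$. For $n\in\D$, let $N_j'$ count the $X_i$ in $B_j$ with $n/2<i\le n$, and put
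\[
F_n=\sum_{j:\,w_j>A}(N_j')_r,\qquad a_n=E(F_n),\qquad e_n=n^3\sum_{j:\,w_j>A}p_j^3 .
\]
The variables $F_n$, $n\in\D$, are independent. By Proposition \ref{pwin}(d) and (a), $\sum_{n\in\D}a_n=\infty$ and $\sum_{n\in\D}e_n<\infty$. So the sum of those $a_n$ that exceed $e_n$ diverges. For these $n$, \eqref{var} gives $\Var(F_n)\le5a_n$, and hence
\[
P(F_n>0)\ge\frac{a_n^2}{E(F_n^2)}\ge\frac{a_n}{a_n+5}.
\]
By the second Borel--Cantelli lemma, a.s.\ for infinitely many $n$ there is a window with $w_j>A$ and $N_j\ge r$. Such a window has $j\ge2$. By Proposition \ref{pcount}(b), the second moment of $\nu_{n,r}$ is therefore infinitely often at least $A/C$, where $C$ does not depend on $A$. So the second moments are a.s.\ unbounded. By Proposition \ref{pvar}(a), so are the variances.
\end{proof}

Under the tail condition for $r=1$, the bandwidth need not be comparable to a regular sequence. A lower bound is enough.

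\begin{theorem}\label{wide}
Assume (1). Let $(h_n)$ be regular, and suppose that $\sum_nP(X>n^{3/2}h_n)<\infty$. If, a.s., $H_n\to0$ and $H_n\ge h_n$ for all large $n$, then $V_{n,r}\to V$ a.s.\ for $r=1,2,3$.
\end{theorem}

\begin{proof}
Assumption (2) holds. By Propositions \ref{pvar} and \ref{pweak}, we may suppose that $V<\infty$, and we need only verify \eqref{ui}. Let $m\in\D$ satisfy $m/2<n\le m$, and put $\ell=2h_m$ and $q=\lceil H_n/h_m\rceil$. For large $n$ we have $2H_n\le q\ell\le4H_n$.

Let $N_j$ and $N'_k$ count $X_1,\ldots,X_n$ in $B_j(\ell)$ and $B_k(q\ell)$, and put $y_j=jN_j/n$ and $z_k=kN'_k/n$. Proposition \ref{pcount}(a) and the inequality $z^3I(z>4R)\le8(z-2R)_+^3$ give
\begin{equation}\label{coarse}
Q_{n,r}(CR)\le C\sum_k\frac1k(z_k-2R)_+^3 .
\end{equation}
Let $R\ge1$. The term $k=1$ vanishes because $z_1\le1$. For $k\ge2$, the window $B_k(q\ell)$ is the disjoint union of the $q$ windows $B_j(\ell)$ with
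\[
j\in E_k=\{(k-1)q+1,\ (k-1)q+3,\ \ldots,\ (k+1)q-1\}.
\]
These indices satisfy $kq/2\le j\le2kq$. Hence $z_k\le q^{-1}\sum_{j\in E_k}2y_j$, and Jensen's inequality gives
\[
\frac1k(z_k-2R)_+^3\le\frac8{kq}\sum_{j\in E_k}(y_j-R)_+^3\le16\sum_{j\in E_k}\frac{j^2N_j^3}{n^3}I(jN_j>Rn).
\]
Each $j$ belongs to at most two of the sets $E_k$. So \eqref{coarse} shows that, a.s.\ for large $n$ and all $R\ge1$,
\[
Q_{n,r}(CR)\le C\,T_{m,1}(R/2),
\]
where $T_{m,1}$ is formed with $b=2$. By hypothesis $\Sigma_1<\infty$, so Propositions \ref{ptau} and \ref{ppois}(b) give \eqref{ui} a.s.
\end{proof}

\begin{corollary}\label{second}
Assume (1) and (2). If $E(X^2)<\infty$, then $V_{n,r}\to V$ a.s.\ for $r=1,2,3$.
\end{corollary}

\begin{proof}
With $\epsilon_n$ as in \eqref{env}, define
\[
h_n=\inf_{l\ge1}\frac{\max(1,l/n)}{l\epsilon_l}.
\]
This sequence is positive and non-increasing. Also $nh_n=\inf_l\max(n,l)/(l\epsilon_l)$ is non-decreasing, and it tends to infinity because $\epsilon_l\to0$. Taking $l=n$ shows that, a.s., $h_n\le H_n$ for large $n$. In particular $(h_n)$ is regular. Since $n^{3/2}h_n\ge\sqrt n$ for large $n$ and $\sum_nP(X>\sqrt n)\le E(X^2)$, Theorem \ref{wide} applies.
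\end{proof}

\begin{remark}
Corollary \ref{second} contains Theorem 6 of \cite{GZ}, which we read with the customary requirement $nh_n\to\infty$. Some such requirement is needed: for bounded $f$ and bandwidth $n^{-4}$, the Borel--Cantelli lemma shows that $V_{n,2}=0$ for all large $n$. The proof in \cite{GZ} uses $\sup_x|f_n(x)-f(x)|\to0$, which forces $f$ to be continuous. Corollary \ref{second} needs neither continuity nor boundedness of $f$.
\end{remark}

\section{Application}

In this section, we specialize the results to power bandwidths and show by examples that the conditions cannot be relaxed. Let
\[
h_n=n^{-\gamma},\qquad 0<\gamma<1,\qquad \beta=\frac2{3-2\gamma},
\]
so that $t_n=n^{1/\beta}$. In Corollary \ref{power} and Examples \ref{expar}--\ref{exboth}, we assume (1), (3) with this sequence, and $K(0)>0$.

\begin{corollary}\label{power}
Let $V<\infty$.
\begin{enumerate}
\item[(a)] $V_{n,1}\to V$ a.s.\ if and only if $E(X^\beta)<\infty$.
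\item[(b)] If $E(X^\beta)<\infty$, then $V_{n,2}\to V$ a.s.
\item[(c)] For $\gamma\le1/2$, $V_{n,2}\to V$ a.s.\ if and only if $E\min\big(X_1^{2\beta},|X_1-X_2|^{-2/\gamma}\big)<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
The variables $\tau_1$ and $\tau_2$ differ by at most one from $X_1^\beta$ and $\min(X_1^\beta,|X_1-X_2|^{-1/\gamma})$, respectively. So (a) and (c) follow from \eqref{tau} and Theorem \ref{main}(d). Part (b) is Theorem \ref{wide} for the regular sequence $h_n/c$.
\end{proof}

\begin{exmp}\label{expar}
Let $X$ have the type-II Pareto density $f(x)=\alpha(1+x)^{-1-\alpha}$, $\alpha>0$. Then $xf(x)$ is bounded, so $V<\infty$. Uniformly in $x>0$ and $h\le1$, the probability $P(|X-x|\le h)$ lies between two positive multiples of $hf(x)$. Hence $n^2\pi_{n,2}$ has the exact order $n^2h_nt_n^{-1-2\alpha}=n^{1/2-2\alpha/\beta}$. Moreover,
\[
0\le\lambda_{n,2}-n^2\pi_{n,2}\le\frac C{nh_n}\int_0^{t_n}x^2f^2(x)\,dx .
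\]
The right side is $O(n^{1/2-2\alpha/\beta})$ for $\alpha<1/2$, and $O(n^{\gamma-1}\log n)$ otherwise. Thus $V_{n,2}$ is strongly consistent exactly when $\alpha>\beta/4$, while $V_{n,1}$ is strongly consistent exactly when $\alpha>\beta$. For $\gamma=1/5$ the two thresholds are $5/26$ and $10/13$. At or below its threshold, each estimator is a.s.\ unbounded. The estimator $V_{n,3}$ is strongly consistent for all $\alpha>0$.
\end{exmp}

\begin{exmp}\label{exsharp}
The moment in Corollary \ref{power}(b) cannot be weakened, even for bounded, uniformly continuous densities. Let $\psi\ge0$ be non-decreasing with $\psi(x)=o(x^\beta)$ as $x\to\infty$. Choose integers $n_k$ increasing so fast that the intervals
\[
A_k=(t_{n_k},\ t_{n_k}+k^7h_{n_k})
\]
are disjoint, $A_k\subset(1,2t_{n_k})$, and $k^4(1+\psi(2t_{n_k}))/n_k\le2^{-k-1}$. Let $f$ consist of a symmetric triangle of area $k^4/n_k$ on each $A_k$, and a symmetric triangle on $(0,1)$ carrying the remaining mass. Then $E\psi(X)<\infty$. The height on $A_k$ is $2/(k^3n_kh_{n_k})\to0$, so $f$ is bounded and uniformly continuous. Also
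\[
\int_{A_k}x^2f^3\le4t_{n_k}^2\cdot\frac4{k^6n_k^2h_{n_k}^2}\cdot\frac{k^4}{n_k}=\frac{16}{k^2},
\]
so $V<\infty$. Split $A_k$ into $k^7$ intervals of length $h_{n_k}$. The Cauchy--Schwarz inequality gives $\lambda_{n_k,2}\ge n_k^2(k^4/n_k)^2/k^7=k$. By Theorem \ref{main}(b), $V_{n,2}$ does not converge to $V$ even in probability.
\end{exmp}

\begin{exmp}\label{exboth}
For $r=2$, neither condition in Theorem \ref{main}(c) can be dropped. First, let $f(x)$ be proportional to $(1+x)^{-1-\beta/4}(\log(e+x))^{-1/2}$. The calculation of Example \ref{expar} shows that $\lambda_{n,2}$ and $n^2\pi_{n,2}$ both have the exact order $1/\log n$. Thus $V_{n,2}\to V$ in probability, but $\limsup_nV_{n,2}=\infty$ a.s.

Second, let $\gamma>1/2$, so that $\beta>1$, and fix an integer $a>1/(\beta-1)$. For $k\ge k_0$, put $n_k=2^k$ and $x_k=k^{-a/2}t_{n_k}$. Spread mass $1/(k^2n_k)$ uniformly on each of the intervals
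\[
[x_k+2i,\ x_k+2i+h_{n_k}],\qquad i=0,1,\ldots,k^{a+4}-1,
\]
and spread the remaining mass uniformly on $(0,1)$. For large $k_0$ this defines a density, all the intervals are more than one unit apart, and those of index $k$ lie below $2x_k$. Then
\[
\int x^2f^3\le1+4\sum_kk^{-2},\qquad
E(\tau_2^2)\le E[X_1^{2\beta}I(\Delta_2\le1)]\le1+C\sum_kk^{-a(\beta-1)} .
\]
So $V<\infty$ and $\Sigma_2<\infty$. However, $\lambda_{n_k,2}\ge n_k^2k^{-a}k^{a+4}(k^2n_k)^{-2}=1$, so $V_{n,2}$ is not consistent. In particular, the restriction $\gamma\le1/2$ in Corollary \ref{power}(c) is exact.
\end{exmp}

\begin{exmp}\label{exref}
The simulations in \cite{GZ} use the normal reference bandwidth $H_n=1.06\,s_nn^{-1/5}$, where $s_n$ is the sample standard deviation. Suppose only that $E(X^{10/7})<\infty$. The Marcinkiewicz--Zygmund strong law gives $n^{-7/5}\sum_{i\le n}X_i^2\to0$ a.s., so $H_n\to0$ a.s. Since $s_n^2\to\Var(X)\in(0,\infty]$ a.s., there is a constant $\eta>0$ such that, a.s., $H_n\ge\eta n^{-1/5}$ for large $n$. As $E(X^{10/13})<\infty$, Theorem \ref{wide} shows that all three estimators are strongly consistent with this bandwidth, even if $s_n\to\infty$.
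\end{exmp}

\begin{remark}
The kernel tests for the reciprocal distribution in \cite{GZ} reject when $V_{n,1}$ or $V_{n,2}$ exceeds a fixed upper quantile of its null distribution. The reciprocal density jumps at both ends of its support, so uniform convergence of $f_n$ fails under the null hypothesis. Corollary \ref{second} applies nevertheless. With the bandwidth of Example \ref{exref}, it shows that the critical values tend to zero. It also shows that, under every density on the same interval with $V>0$, these tests a.s.\ reject for all large $n$.
\end{remark}

\section{Conclusion}

We characterized the densities for which the plug-in and leave-one-out kernel estimators of weighted varextropy are weakly or strongly consistent, for every bandwidth comparable to a regular sequence. The conditions concern single observations for the first estimator and close pairs for the second, both measured against the level $n^{3/2}h_n$. For bandwidths of order $n^{-\gamma}$, the boundedness assumption of \cite{GZ} can be removed, and the second moment can be replaced by the sharp moment of order $2/(3-2\gamma)$. Giving the value zero to observations with fewer than two neighbours removes every condition on the density. We did not study rates of convergence or the quantile-based estimator of \cite{GZ}.

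\begin{thebibliography}{99}

\bibitem{CG} S. K. Chaudhary and N. Gupta, Extropy and varextropy estimators with applications, arXiv:2401.13065 (2024).

\bibitem{Dev} L. Devroye, The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates, \emph{Ann. Statist.} 11 (1983), 896--904.

\bibitem{DG} L. Devroye and L. Gy\"orfi, On the consistency of the Kozachenko--Leonenko entropy estimate, arXiv:2102.12952 (2021).

\bibitem{DE} J. Dony and U. Einmahl, Weighted uniform consistency of kernel density estimators with general bandwidth sequences, arXiv:math/0607232 (2006).

\bibitem{GKZ} E. Gin\'e, V. Koltchinskii and J. Zinn, Weighted uniform consistency of kernel density estimators, \emph{Ann. Probab.} 32 (2004), 2570--2605.

\bibitem{GZ} F. Goodarzi and R. Zamini, Some results about varextropy and weighted varextropy functions, arXiv:2506.22996 (2025).

\bibitem{Joe} H. Joe, Estimation of entropy and other functionals of a multivariate density, \emph{Ann. Inst. Statist. Math.} 41 (1989), 683--697.

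\bibitem{KLS} D. K\"allberg, N. Leonenko and O. Seleznjev, Statistical inference for R\'enyi entropy functionals, arXiv:1103.4977 (2011).

\bibitem{Lad} F. Lad, G. Sanfilippo and G. Agr\`o, Extropy: complementary dual of entropy, \emph{Statist. Sci.} 30 (2015), 40--58.

\bibitem{LZ} R. Lata{\l}a and J. Zinn, Necessary and sufficient conditions for the strong law of large numbers for $U$-statistics, arXiv:math/9901068 (1999).

\bibitem{Vas} N. M. Vaselabadi, S. Tahmasebi, M. R. Kazemi and F. Buono, Results on varextropy measure of random variables, \emph{Entropy} 23 (2021), 356.

\bibitem{ZL} Zhang and Lu (2025), cited here from the account in Sections 1 and 4 of \cite{GZ}.

\end{thebibliography}

\end{document}
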